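# When Uniqueness Is Enough: The Oracle Complexity of Mixed-Integer Optimization with Implicit Monotone Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer problems with black-box Lipschitz equations in $d$ variables each can require $\Omega(\varepsilon^{-d})$ function evaluations, even if only one point is feasible. We determine how much of this cost is removed by structural knowledge. Suppose that every nonlinearity is monotone in each argument, with known direction and known positive slope bounds. Suppose also that the model is well-posed, i.e., it has at most one feasible point whichever nonlinearities of this kind are inserted. Then a Las Vegas algorithm solves the problem with an expected number of $S^{O(1)}2^{O(\sqrt{d\log S})}$ evaluations and mixed-integer linear programs (MILPs), where the encoding length $S$ includes $\log(1/\varepsilon)$. No convexity or contraction property is needed. A lower bound matches this up to the constant in the exponent, so that $d=O(\log S)$ is exactly the range in which well-posedness guarantees polynomially many evaluations. We extend the upper bound to models with many feasible points and obtain a polynomial bound for every $d$ for a class of square models. Solving an MILP counts as one step throughout.

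## 1. Introduction

Mixed-integer nonlinear problems (MINLPs) combine discrete decisions with physical laws. Global solvers usually rely on formulas for these laws, from which they derive convex relaxations; see [5] for a survey. In many applications, however, a law is an implicit equation that can only be evaluated by simulation.

Schmidt, Sirvent, and Wollner [21] study this situation when nothing but a Lipschitz constant is known. Their method solves a sequence of MILPs and removes a box around every iterate that violates a nonlinearity. If each nonlinearity has at most $d$ arguments, their iteration bound grows like $\varepsilon^{-d}$. Related methods are given in [14, 15], and instance-dependent bounds for Lipschitz optimization in [3]. Under the Lipschitz assumption alone, $\Omega(\varepsilon^{-d})$ evaluations are unavoidable, since the single zero of $\min\{2\varepsilon,\|y-y^*\|_\infty\}$ can be hidden anywhere. In the experiments of [21], a gas network with four nodes and one cycle already takes several minutes. The authors ask whether more information or better evaluation points can produce larger excluded regions.

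A modeler who has no formula for a pipe still knows two things.

(1) The law is monotone. For instance, a higher inlet pressure drives more flow.

(2) The model is well-posed. Once the controls are fixed, there is at most one state, and the proof of this fact uses nothing about the laws except monotonicity.

Uniqueness theorems of this kind are classical for flow networks [19] and nonlinear circuits [20]. This paper asks whether every such theorem can be turned into an efficient algorithm, regardless of how it is proved and of the mixed-integer constraints that couple the laws.

The closest earlier results concern one particular reason for uniqueness, namely contraction. Chen, Li, and Yannakakis [8] find approximate fixed points of $\ell_\infty$-contractions with polynomially many evaluations, and [16] extends this to all $\ell_p$-norms. Polynomial-time algorithms have since been announced [10–12, 23]. These results use a contraction inequality in a specific norm and do not involve integer variables. Polylogarithmic bounds for monotone equations with sign conditions on the boundary and a fixed number of variables appear in [17]. The exclusion of orthants is the basic step of monotonic optimization [22].

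We answer the question as follows. The setting, including known positive slope bounds, is fixed in Section 2. There we also define the *width* $w$ of a model, which is the largest number of points at which its nonlinearities can operate. A well-posed model with $p$ nonlinearities has $w\le p$. Given a bound $w$ on the width, Section 3 proves three upper bounds.

- For fixed $d$, a deterministic variant of the method of [21] needs a number of MILPs and evaluations that is polynomial in $w$ and $S$.
- For arbitrary $d$, a Las Vegas algorithm needs $(wS)^{O(1)}2^{O(\sqrt{d\log(wS)})}$ of them in expectation.
- For square models, in which the linear equations alone imply uniqueness and leave exactly $p$ degrees of freedom, it needs $S^{O(1)}$ for every $d$.

Section 4 shows that the exponent $\sqrt{d\log S}$ is optimal for well-posed models. It also shows that every model of infinite width has a restriction that requires $\Omega(1/\varepsilon)$ evaluations. Section 5 treats gas networks, and Section 6 lists the limitations and open questions.

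## 2. Problem Definition

We study the problem

$$\min_x\ h^\top x\quad\text{s.t.}\quad x\in X,\qquad F_i(x_{c(i)})=0,\quad i\in[p],\tag{1}$$

where $[p]=\{1,\dots,p\}$ and

$$X=\{x\in\mathbb R^n\times\mathbb Z^m:\ Ax\ge b,\ \underline x\le x\le\bar x\}\neq\emptyset$$

is given by integer data. The index set $c(i)$ selects $n_i$ continuous variables, with $1\le n_i\le d$. We call $X$ together with the sets $c(i)$ the *model*. It is known completely, whereas the $F_i$ can only be evaluated. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and logarithms are to base 2.

**Definition 2.1.** A point $x\in X$ is *$\varepsilon$-feasible* if $|F_i(x_{c(i)})|\le\varepsilon$ for all $i$. An algorithm *solves* (1) if it correctly reports infeasibility or returns an $\varepsilon$-feasible $x$ with $h^\top x\le h^\top x'$ for all feasible $x'$.

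This is the guarantee provided in [21]. We strengthen the Lipschitz assumption made there.

**Assumption 1.** *Rational numbers $0<\kappa\le L$ are known such that*

$$\kappa t\le F_i(y+te_k)-F_i(y)\le Lt$$

*for all $i\in[p]$, $k\in[n_i]$, and $t\ge0$, whenever both points lie in $[\underline x_{c(i)},\bar x_{c(i)}]$.*

An argument in which $F_i$ decreases is handled by adding its negative as a variable. We call $F=(F_1,\dots,F_p)$ *admissible* if it satisfies these inequalities for some $0<\kappa\le L$. The binary encoding length of the model together with $h,\kappa,L,\varepsilon$ is denoted by $S$.

**Definition 2.2.** An *operating point* of $F$ is a pair $(i,x_{c(i)})$ with $x$ feasible. The *width* $w(X)$ is the supremum, over all admissible $F$, of the number of operating points. The model is *well-posed* if every admissible $F$ has at most one feasible point.

Well-posed models satisfy $w(X)\le p$. A model of small width may nevertheless have exponentially many feasible points, because operating points can be combined.

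Call $x,x'$ *compatible* if every vector $(x-x')_{c(i)}$ is zero or has both a positive and a negative entry.

**Lemma 2.3.** *A finite nonempty set $Y\subseteq X$ consists of feasible points of some admissible $F$ if and only if its points are pairwise compatible.*

*Proof.* Two distinct zeros of a strictly increasing function are incomparable, which gives necessity. For sufficiency, let $\psi(t)=\max\{t,\kappa t\}$ with $0<\kappa\le 1$ and set

$$F_i(y)=\min_{x\in Y}\sum_{k}\psi\big((y-x_{c(i)})_k\big).$$

These functions are admissible with $L=1$. At $y=x'_{c(i)}$ with $x'\in Y$, the sum for $x=x'$ vanishes. By compatibility, all other sums are nonnegative if $\kappa$ is small enough. □

**Definition 2.4.** The model is *square* if $Ax\ge b$ contains, as pairs of inequalities, equations $A'x=b'$ with the following property. The space

$$\mathcal L=\{(x_{c(1)},\dots,x_{c(p)}):\ x\in\mathbb R^{n+m},\ A'x=0\}$$

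has dimension $p$, and every nonzero $u\in\mathcal L$ has a block $u_i\ne0$ with $u_i\ge0$ or $u_i\le0$.

An example is the circuit model $v=Mu+v^0$, $F_i(u_i,v_i)=0$ with a $P_0$-matrix $M$; cf. [20]. Indeed, every $u\ne0$ then has an index $i$ with $u_i\ne0$ and $u_i(Mu)_i\ge0$ [13].

## 3. Algorithms

As in [21], a master MILP keeps track of the points that have not been excluded. The new ingredient is the following observation. If two candidates are incompatible, one evaluation between them excludes one of the two, whatever its result. In a model of small width, incompatible pairs are abundant. Assumption 1 holds throughout this section.

### 3.1. Cells, tests, and the master problem

Extend $F_i$ to $\mathbb R^{n_i}$ by $F_i(y)=F_i(\Pi y)+\kappa\mathbf 1^\top(y-\Pi y)$, where $\Pi$ is the projection onto the box. The extension has the same slope bounds, and each of its values costs one evaluation. Fix an integer $\Delta\ge1$, to be chosen later, and set

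$$\vartheta=\lceil 2dL/\kappa\rceil,\qquad N=\lceil 8dL/\varepsilon\rceil,\qquad \rho=1/N,\qquad\eta=\rho/\Delta .$$

On each $\mathbb R^{n_i}$ we use the linear map $Tu=u+\vartheta^{-1}(\mathbf 1^\top u)\mathbf 1$. Its purpose is to remove ties:

$$u\ge0,\ u\ne0\quad\Longrightarrow\quad\text{all entries of }Tu\text{ are positive}.\tag{2}$$

**Lemma 3.1.** *The map $T$ is invertible. The function $G_i=F_i\circ T^{-1}$ is strictly increasing in each argument and has Lipschitz constant $2dL$.*

*Proof.* We have $\|T-I\|\le d/\vartheta\le1/2$, so $\|T^{-1}\|\le2$, and $F_i$ has Lipschitz constant $dL$. Let $Tu\ge0$ with $u\ne0$. Summing the entries of $Tu$ shows that $s=\mathbf 1^\top u>0$. Moreover, $u_k\ge-s/\vartheta$ for all $k$. Thus the positive entries of $u$ sum to at least $s$ and the negative entries to at least $-ds/\vartheta$. It follows that

$$F_i(y+u)-F_i(y)\ge\kappa s-Lds/\vartheta>0.\qquad\square$$

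A point $x$ *fits* an integer vector $j=(j_1,\dots,j_p)$ with $j_i\in\mathbb Z^{n_i}$ if

$$\eta(j_i-\mathbf 1)\le Tx_{c(i)}\le\eta j_i\qquad\text{for all } i\in[p].$$

A *cell* is a vector $j$ that is fitted by some $x\in X$. Let $\beta=\max\{1,\|\underline x\|,\|\bar x\|\}$. All entries of cells lie in $\mathcal R=\mathbb Z\cap[-3\beta N\Delta,3\beta N\Delta]$, and

$$|\mathcal R|\le2^\ell\qquad\text{for}\qquad\ell=\lceil\log(8\beta N\Delta)\rceil .$$

The *test* $(i,z)$, where $z\in\mathbb Z^{n_i}$, evaluates $g=G_i(\eta z)$ and has two effects.

- If $g\ge0$, it *excludes* all cells with $j_i\ge z+\mathbf 1$. Otherwise it excludes all cells with $j_i\le z$.
- If $|g|>\varepsilon/2$, it excludes all cells with $\|j_i-z\|\le\Delta$. Otherwise it *confirms* these cells for constraint $i$.

A cell is *open* if it is not excluded and there is a constraint for which it is not confirmed. The master problem is

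$$\min_{x,j}\ h^\top x\quad\text{s.t.}\quad x\in X,\quad x\text{ fits }j,\quad j\text{ is not excluded}.\tag{3}$$

**Proposition 3.2.** *Problem (3) is a relaxation of (1). If $x\in X$ fits a cell that is confirmed for all constraints, then $x$ is $\varepsilon$-feasible. Both (3) and the condition that $j$ is open have MILP formulations whose size is polynomial in $S$, $\ell$, and the encoding length of the tests performed.*

*Proof.* If $x$ fits $j$ and $\|j_i-z\|\le\Delta$, then $\|Tx_{c(i)}-\eta z\|\le2\rho$. Hence $|F_i(x_{c(i)})-g|\le\varepsilon/2$ by Lemma 3.1. This proves the second claim, and it shows that the second effect never excludes a cell fitted by a feasible point.

For feasible $x$, take $j_i=\lceil Tx_{c(i)}/\eta\rceil$. If $j_i\ge z+\mathbf 1$, then $Tx_{c(i)}$ exceeds $\eta z$ in every entry, so $g<0$. If $j_i\le z$, then $g\ge0$. The first effect therefore does not exclude this cell either.

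Finally, every excluded or confirmed region is a box in some $j_i$. Lying outside it is a disjunction of at most $2n_i$ bounds on bounded integer variables, so the usual big-$M$ formulations apply. □

Two cells *conflict* if $j_i+\mathbf 1\le j_i'$ or $j_i'+\mathbf 1\le j_i$ for some $i$. A *marked cell* is a cell together with an index in $[p]$, called its mark. Two marked cells are *close* if they have the same mark $i$ and $\|j_i-j_i'\|\le\Delta$. Let $W$ be the largest size of a set of marked cells no two of which conflict or are close. This number does not depend on $F$.

To compare $W$ with the width, let $\Gamma$ be the maximum of $4\vartheta$ and the $\ell_1$-norms of the rows of $A$. We use a standard consequence of Cramer's rule and Hadamard's inequality.

**(LP)** *Let a linear program in $\nu$ variables have integer rows of $\ell_1$-norm at most $\Gamma$ and right-hand sides in $Q^{-1}\mathbb Z$, with $Q\in\mathbb N$. If it has an optimal solution, it has one whose nonzero entries have absolute value at least $1/(Q\Gamma^\nu)$.*

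**Lemma 3.3.** *Let $\Delta>\Gamma^{rn+1}$. Consider a system in $x^1,\dots,x^r\in X$ and $\theta\ge0$ that consists of inequalities of the forms*

$$\big(T(x^s-x^t)_{c(i)}\big)_k\le\theta,\qquad (x^s-x^t)_k\le\theta,\qquad\big(T(x^s-x^t)_{c(i)}\big)_k\ge\rho .$$

*If it has a solution with $\theta=\eta$, it has one with $\theta=0$ and the same values of the integer variables.*

*Proof.* Fix the integer variables and minimize $\theta$. Multiply the rows involving $T$ by $\vartheta$. They become integer rows of $\ell_1$-norm at most $3\vartheta+2d\le\Gamma$. By (LP) with $Q=N$, the optimal value is zero or at least $\rho/\Gamma^{rn+1}>\eta$. □

**Lemma 3.4.** *If $w\ge w(X)$ is an integer and $\Delta=\Gamma^{(w+1)n+2}$, then $W\le w$.*

*Proof.* Suppose that $w+1$ marked cells $(j^s,i_s)$ are pairwise neither conflicting nor close. Choose $x^s\in X$ fitting $j^s$.

For all $s\ne t$ and all $i$, the absence of a conflict gives a $k$ with $j^s_{ik}\le j^t_{ik}$. Hence $(T(x^s-x^t)_{c(i)})_k\le\eta$. If $i_s=i_t=i$, then $j_i^s$ and $j_i^t$ differ by at least $\Delta+1$ in some entry $k$. After possibly exchanging $s$ and $t$, this gives $(T(x^s-x^t)_{c(i)})_k\ge\rho$.

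Lemma 3.3 provides points $\tilde x^s\in X$ that satisfy these inequalities with $0$ in place of $\eta$. By (2), they are pairwise compatible. Moreover, the pairs $(i_s,\tilde x^s_{c(i_s)})$ are distinct. Lemma 2.3 thus yields an admissible $F$ with at least $w+1$ operating points, a contradiction. □

### 3.2. A deterministic method

For an integer $a$, let

$$D(a)=\big\{2^e\lceil a/2^e\rceil,\ 2^e\lceil a/2^e\rceil-2^e:\ e=0,\dots,\ell\big\}$$

be the set of endpoints of the dyadic intervals around $a$. Note that $a\in D(a)$.

**Algorithm 1** (dyadic tests)

*Require:* Problem (1), $\varepsilon>0$, and $\Delta$.

1. Solve (3). If it is infeasible, report that (1) is infeasible. Otherwise let $(x,j)$ be an optimal solution.
2. Perform the tests $(i,z)$ for all $i\in[p]$ and $z\in D(j_{i1})\times\dots\times D(j_{in_i})$.
3. If $j$ is confirmed for all constraints, return $x$. Otherwise go to Step 1.

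The enumeration of dyadic objects around a point is also used in [1]. The counting argument below resembles those for unambiguous certificates; cf. [24].

**Theorem 3.5.** *Suppose that Assumption 1 holds and let $Z=\sum_{i}(2\ell+2)^{n_i}$. Algorithm 1 solves (1) in at most $1+W(Z+1)$ iterations, each with one MILP and at most $Z$ evaluations.*

*Proof.* The output is correct by Proposition 3.2.

First, any $a<b$ in $\mathcal R$ have a $z\in D(a)\cap D(b)$ with $a\le z<b$. To see this, take the largest $e\le\ell$ with $\lceil a/2^e\rceil<\lceil b/2^e\rceil$. These two numbers differ by exactly one, by maximality if $e<\ell$ and because $b-a\le2^\ell$ if $e=\ell$. Then $z=2^e\lceil a/2^e\rceil$ is as required. Applying this to each entry shows that two conflicting cells have a common test in Step 2 that excludes one of them.

Consider all iterations in which the algorithm does not stop. Mark the cell $j$ of such an iteration by an $i$ for which it is not confirmed in Step 3. The test $(i,j_i)$ has then excluded all cells $j'$ with $\|j_i'-j_i\|\le\Delta$. Hence no two of these marked cells are close.

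Fix one of them, $j'$, and let $j$ be an earlier one that conflicts with it. Their common test was performed in the iteration of $j$. It did not exclude $j'$, so it excludes $j$. Consequently, it was not performed before the iteration of $j$. Different earlier cells $j$ thus give different tests of $j'$, and $j'$ conflicts with at most $Z$ earlier cells.

Greedy coloring now partitions the marked cells into $Z+1$ classes without conflicts. Each class has at most $W$ members. □

If the model has continuous controls, their number bounds the exponent of $1/\varepsilon$.

**Corollary 3.6.** *Fix the model, $\kappa$, and $L$. Let $U$ be a set of $f$ continuous variables. Suppose that compatible points of $X$ that agree on $U$ and on the integer variables also agree on every $c(i)$. Then Algorithm 1 with $\Delta=\Gamma^{2n+2}$ needs $O(\varepsilon^{-\min\{f,d-1\}}\log^d(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

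*Proof.* Take $W$ marked cells that are pairwise neither conflicting nor close, and a fitting point for each. Suppose that two of them have the same mark, the same integer values, and $U$-values at distance at most $\eta$. Apply Lemma 3.3 as in the proof of Lemma 3.4, with the additional inequalities $\pm(x^1-x^2)_k\le\theta$ for $k\in U$. This produces two compatible points that contradict the hypothesis. Hence $W=O(\eta^{-f})=O(\varepsilon^{-f})$.

Moreover, the vectors $j_i$ of the cells with mark $i$ lie on different lines parallel to $\mathbf 1$. Therefore $W\le\sum_in_i|\mathcal R|^{n_i-1}=O(\varepsilon^{-(d-1)})$. Theorem 3.5 completes the proof. □

### 3.3. Tests that affect many cells

The quantity $Z$ is exponential in $d$. To do better, we choose tests for many cells at once. A test $(i,z)$ with $z\in\mathcal R^{n_i}$ is *$\pi$-good* for a nonempty list of marked cells if one of the following holds.

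(a) At least a fraction $\pi$ of the list has mark $i$ and satisfies $\|j_i-z\|\le\Delta$.

(b) At least a fraction $\pi$ satisfies $j_i\le z$, and at least a fraction $\pi$ satisfies $j_i\ge z+\mathbf 1$.

Good tests come from the next lemma. For $0/1$-vectors, it is a statement about disjoint pairs of sets. In that case a bound with the same order of the exponent is due to Hunter, Milojević, Sudakov, and Tomon [18], and the dependence on $\sqrt d$ goes back to Babai, Frankl, and Simon [2]. We need it for real vectors, with no dependence on the number of values per coordinate. The first half of the proof is the divide-and-conquer argument familiar from incidence bounds for boxes; cf. [4].

**Lemma 3.7.** *Let $U,V$ be independent, finitely supported random vectors in $\mathbb R^d$, $d\ge1$, with $\Pr[U\le V]\ge2^{-\Lambda}$, where $\Lambda\ge1$. Then some $z\in\mathbb R^d$ satisfies*

$$\min\{\Pr[U\le z],\ \Pr[V\ge z]\}\ge2^{-\Lambda-10\sqrt{d\Lambda}} .$$

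*Proof.* Fix $0<\gamma\le1/2$ and set $C=1/(1-2^{-\gamma})\le2/\gamma$. Let $\mu,\nu$ be finitely supported nonnegative measures on $\mathbb R^d$ whose masses add up to $\sigma$. Suppose that $\min\{\mu(u\le z),\nu(v\ge z)\}\le\phi$ for all $z$. We claim that

$$(\mu\otimes\nu)(u\le v)\le C^d\phi^{1-\gamma}\sigma^{1+\gamma}.\tag{4}$$

We use induction on $d$ and, for fixed $d$, on the number of support points. For $d=0$, the left-hand side is the product of the two masses. The smaller mass is at most $\min\{\phi,\sigma\}$ and the larger at most $\sigma$, which gives (4). Empty supports are trivial.

Otherwise, choose a last coordinate $t$ of a support point such that $\mu+\nu$ has mass at most $\sigma/2$ both strictly below and strictly above $t$ in that coordinate. A pair $u\le v$ has both last coordinates below $t$, both above $t$, or $u_d\le t\le v_d$. The first two cases involve fewer support points. In the third case, restrict the measures accordingly and drop the last coordinate. The hypothesis on $\phi$ is preserved, as is seen by taking $z_d=t$. The three contributions add up to at most

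$$(2\cdot2^{-1-\gamma}C^d+C^{d-1})\,\phi^{1-\gamma}\sigma^{1+\gamma}=C^d\phi^{1-\gamma}\sigma^{1+\gamma}.$$

This proves (4).

Now let $\phi$ be the maximum over $z$ of the minimum in the lemma. With $\sigma=2$, Inequality (4) gives

$$(1-\gamma)\log(1/\phi)\le\Lambda+d\log(2/\gamma)+3/2.\tag{5}$$

If $d\le\Lambda$, take $\gamma=\frac12\sqrt{d/\Lambda}$. Then $d\log(2/\gamma)\le3\sqrt{d\Lambda}$ and $1/(1-\gamma)\le1+2\gamma\le2$. Hence

$$\log(1/\phi)\le\Lambda+\sqrt{d\Lambda}+6\sqrt{d\Lambda}+3\le\Lambda+10\sqrt{d\Lambda}.$$

If $d>\Lambda$, let $r=\lceil\sqrt{d/\Lambda}\rceil$, so that $2\le r\le2\sqrt{d/\Lambda}$. Let $U'$ be the componentwise maximum of $r$ copies of $U$ and $V'$ the componentwise minimum of $r$ copies of $V$, all independent. Two applications of Jensen's inequality yield

$$\Pr[U'\le V']\ge\Pr[U'\le V]^r\ge\Pr[U\le V]^{r^2}.$$

We also have $\Pr[U'\le z]=\Pr[U\le z]^r$ and $\Pr[V'\ge z]=\Pr[V\ge z]^r$. Thus (5) applies to $U',V'$ with $\phi^r$ and $r^2\Lambda$ in place of $\phi$ and $\Lambda$. For $\gamma=1/2$, it gives

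$$\log(1/\phi)\le2r\Lambda+(4d+3)/r\le10\sqrt{d\Lambda}.\qquad\square$$

**Lemma 3.8.** *Let $W\le w$ and $\Lambda=\log(4pw)$. Every nonempty list of marked cells has a $\pi$-good test with $\pi=2^{-\Lambda-10\sqrt{d\Lambda}}$.*

*Proof.* Join two entries of the list if they conflict or are close. This graph has no independent set with more than $w$ vertices. By Turán's theorem, its average degree plus one is at least $1/w$ times the number of vertices. Every entry is close to itself. Hence two independent uniform entries $j,j'$ conflict or are close with probability at least $1/w$.

If they are close with probability at least $1/(2w)$, some entry $j$ is close to at least this fraction of the list. With $i$ its mark, the test $(i,j_i)$ satisfies (a).

Otherwise they conflict with probability at least $1/(2w)$. By symmetry, some $i$ satisfies $\Pr[j_i\le j_i'-\mathbf 1]\ge1/(4pw)$. Apply Lemma 3.7 to $U=j_i$ and $V=j_i'-\mathbf 1$. Replace the resulting $z$ by the componentwise maximum of those $j_i$ in the list with $j_i\le z$. Then $z\in\mathcal R^{n_i}$, and (b) holds. □

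For square models, a topological argument in the spirit of the balanced points of [8] does much better.

**Lemma 3.9.** *If the model is square and $\Delta=\Gamma^{n+m+2}$, every nonempty list of marked cells has a $\pi$-good test with $\pi=1/(4p)$.*

*Proof.* For $u\in\mathcal L$, let

$$\operatorname{gap}(u)=\max_i\max\big\{\min_k(Tu_i)_k,\ \min_k(-Tu_i)_k\big\}.$$

By (2), this is positive for $u\ne0$. With $\Gamma'=\Gamma^{n+m+1}$, we claim that

$$\max_i\|Tu_i\|\le\Gamma'\operatorname{gap}(u).\tag{6}$$

Scale $u\ne0$ so that the left-hand side equals one. Minimize $\theta\ge0$ subject to the following constraints:

- the equations $A'x=0$;
- for each $i$, one inequality $(Tx_{c(i)})_k\le\theta$ and one inequality $-(Tx_{c(i)})_{k'}\le\theta$;
- a single inequality $\pm(Tx_{c(i_0)})_{k_0}\ge1$.

Choose the indices and the sign so that a preimage of $u$ is feasible with $\theta=\operatorname{gap}(u)$. The value $\theta=0$ is infeasible, since it would give a nonzero element of $\mathcal L$ with nonpositive gap. After multiplying the rows involving $T$ by $\vartheta$, (LP) with $Q=1$ gives (6).

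Let the list have $M'$ entries. For $v\in\mathbb R^{n_i}$, let $H_i(v)$ be the $\lceil\pi M'\rceil$-th largest of the numbers $\min_k(v-j_i)_k$, where $j$ runs through the list. This function is continuous and nondecreasing, and $H_i(v+\lambda\mathbf 1)=H_i(v)+\lambda$. On the $p$-dimensional affine space $\{(x_{c(i)})_{i\in[p]}:A'x=b'\}$, define

$$\Phi(y)=\big(H_i(Ty_i/\eta)\big)_{i\in[p]}.$$

Then $\|\Phi(y)-\Phi(y')\|\ge\operatorname{gap}(y-y')/\eta$. By (6), $\Phi$ is injective and has a closed image. By invariance of domain, the image is also open in $\mathbb R^p$. Hence $\Phi(y)=0$ for some $y$. Put $v_i=Ty_i/\eta$.

For each $i$, at least a fraction $\pi$ of the list satisfies $j_i\le v_i$, and less than a fraction $\pi$ satisfies $j_i\le v_i-\mathbf 1$. Let $z_i\le v_i$ be the componentwise maximum of the $j_i$ with $j_i\le v_i$. If some test $(i,z_i)$ satisfies (b), we are done.

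Otherwise, more than half of the entries satisfy neither $j_i\le v_i-\mathbf 1$ nor $j_i\ge z_i+\mathbf 1$ for any $i$. Let $x'\in X$ fit such an entry and put $y'=(x'_{c(i)})_{i}$. The two failed inequalities give $\operatorname{gap}(y'-y)\le2\eta$. By (6), $\|j_i-v_i\|\le2\Gamma'+1$ for all $i$. These entries are therefore at mutual distance at most $4\Gamma'+2\le\Delta$. Those among them that carry the most frequent mark $i$ make up at least a fraction $1/(2p)$ of the list. The test $(i,j_i)$ at any one of them satisfies (a). □

### 3.4. A randomized method

We apply good tests to a random sample of the open cells. This follows the sampling paradigm of Clarkson [9] and the use of NP oracles in exact learning [7]. One MILP suffices to draw a cell, by minimizing a pairwise independent hash function as in [6].

Choose a prime $P$ between $2^{pd\ell+2}$ and $2^{pd\ell+3}$. To *draw* a cell, choose a vector $a$ and a number $a_0$ with independent uniform entries in $\{0,\dots,P-1\}$, and minimize

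$$H(j)=(a^\top j+a_0)\bmod P$$

over the open cells. By Proposition 3.2, this is an MILP with one further integer variable for the reduction modulo $P$.

**Algorithm 2** (sampled tests)

*Require:* Problem (1), $\varepsilon>0$, $\Delta$, and $\pi$. Set $E=\lceil32p/\pi\rceil$ and $M=128\,(E(p+d\ell)+1)$.

1. If no cell is open, solve (3). Return its solution, or report that (1) is infeasible if there is none.
2. Draw $M$ open cells independently.
3. While more than $M/32$ of the drawn cells are open, do the following. Mark each open one by a constraint for which it is not confirmed, and perform a $\pi$-good test for the list of these marked cells.
4. Go to Step 1.

The tests of type (a) in Lemmas 3.8 and 3.9 are centered at entries of the list, so they can be found by enumeration. For each $i$, the search for a test of type (b) is an MILP in $z$ with at most $2M$ binary variables. Neither search evaluates $F$.

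**Proposition 3.10.** *Let $\Delta$ and $\pi$ be as in Lemma 3.8 or Lemma 3.9. Algorithm 2 solves (1), and Step 2 is executed at most $2(pd\ell+1)$ times in expectation. Each such round uses at most $E$ evaluations and $1+M+pE$ MILPs.*

*Proof.* When no cell is open, every cell that is not excluded is confirmed for all constraints. Correctness thus follows from Proposition 3.2.

Whatever its result, a test in Step 3 excludes or newly confirms more than $\pi M/32$ of the drawn open cells. A cell to which this has happened $p$ times is no longer open. Hence a round has at most $E$ tests.

Let $\mathcal O$ be the set of open cells at the start of a round, so that $|\mathcal O|\le2^{pd\ell}$. Distinct cells are distinct modulo $P$, so their hash values are uniform and pairwise independent. Put $K=\lfloor P/(2|\mathcal O|)\rfloor$. A given $j\in\mathcal O$ is the only open cell with $H(j)<K$ with probability at least

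$$\frac KP\Big(1-\frac{|\mathcal O|K}{P}\Big)\ge\frac1{8|\mathcal O|}.$$

Thus a draw lands in a fixed set $\mathcal B\subseteq\mathcal O$ with $|\mathcal B|\ge|\mathcal O|/2$ with probability at least $1/16$, however ties are broken. By Chernoff's bound, the probability that at most $M/32$ draws land in $\mathcal B$ is at most $e^{-M/128}$.

For fixed $F$, the set $\mathcal O'$ of open cells after the round is determined by the tests performed. There are at most

$$(1+p2^{d\ell})^E\le2^{E(p+d\ell)}$$

possibilities for it. At most $M/32$ draws lie in $\mathcal O'$. A union bound therefore shows that $|\mathcal O'|\ge|\mathcal O|/2$ has probability at most $2^{E(p+d\ell)}e^{-M/128}<1/2$. After $pd\ell+1$ rounds in which this does not happen, no cell is open. □

We can now state the main result.

**Theorem 3.11.** *Suppose that Assumption 1 holds.*

*(i) Let an integer $w\ge w(X)$ be given and set $\Delta=\Gamma^{(w+1)n+2}$, so that $\ell=O(wn\log\Gamma+\log(\beta N))$. Algorithm 1 solves (1) in at most $1+w+wp(2\ell+2)^d$ iterations. Algorithm 2 solves (1) with an expected number of*

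$$O\Big(p^3d\,w\,\ell\cdot2^{10\sqrt{d\log(4pw)}}\Big)$$

*evaluations. Its expected running time with an MILP oracle, and hence the expected number and total size of its MILPs, is $(wS)^{O(1)}2^{O(\sqrt{d\log(wS)})}$.*

*(ii) If the model is square, set $\Delta=\Gamma^{n+m+2}$. For every $d$, Algorithm 2 then solves (1) with $O(p^3d\ell)$ evaluations in expectation, and in expected time $S^{O(1)}$ with an MILP oracle.*

*Proof.* For (i), combine Lemma 3.4 with Theorem 3.5, and with Lemma 3.8 and Proposition 3.10. For (ii), combine Lemma 3.9 with Proposition 3.10. We may round $\pi$ down to a power of two, and the prime $P$ can be found in expected polynomial time. The work in a round is polynomial in $S$, $\ell$, $M$, and the number of earlier tests. Each round halves the number of open cells with conditional probability at least $1/2$. Hence every fixed moment of the number of rounds is polynomial in $pd\ell$, which gives the bounds on the expected time. □

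**Remark 3.12.** Algorithm 2 uses the objective only in its last MILP. The feasible set of that MILP, projected to $x$, contains all feasible points and only $\varepsilon$-feasible points. Other objectives and additional mixed-integer linear constraints can thus be handled without further evaluations.

## 4. Lower Bounds

In this section, algorithms may be randomized, may use exact function values and unlimited computation, and have to solve (1) with probability at least $2/3$.

**Theorem 4.1.** *Let $q\ge3$ and $t\ge1$ be integers and let $d=q^2t$. There is a well-posed model with $p=4^td^2$ nonlinearities of $d$ variables each, with $O(pd)$ variables and inequalities, and with data of absolute value at most $2$, for which the following holds. For $\kappa=1/d$, $L=2$, and $\varepsilon=1/2$, every algorithm needs at least $2^{\sqrt{dt}}/6$ evaluations in expectation on some $F$ satisfying Assumption 1.*

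*Proof.* Let $s=qt=\sqrt{dt}$ and $I=[s]\times\mathbb Z_q$, so that $|I|=d$. For $\omega\in\mathbb Z_q^s$, put $B(\omega)=\{(g,\omega_g):g\in[s]\}$, and let $\chi(\omega)\in\{0,1\}^I$ be the indicator vector of this set.

*The model.* A uniform $\sigma\in\mathbb Z_q^s$ differs from a given vector in every entry with probability $(1-1/q)^s\ge4^{-t}$. For $4^td$ independent choices, the probability that none of them does so is at most $e^{-d}<q^{-s}$. Hence there is a list $\Sigma$ of $4^td$ vectors such that every vector of $\mathbb Z_q^s$ differs in every entry from some $\sigma\in\Sigma$.

Take binary variables $u\in\{0,1\}^I$ with $\sum_au_{g,a}=1$ for all $g$, so that $u=\chi(\omega)$ for some $\omega$. For each $(k,\sigma)\in I\times\Sigma$, introduce a nonlinearity with arguments $y^{k,\sigma}\in[0,1]^I$. For all $(g,a)\in I$, impose

$$|y^{k,\sigma}_{g,a}-u_{g,a}|\le u_k,\qquad|y^{k,\sigma}_{g,a}-1+u_{g,a-\sigma_g}|\le1-u_k .$$

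The points of $X$ correspond to the vectors $\omega$, and

$$y^{k,\sigma}=\begin{cases}\chi(\omega),&k\notin B(\omega),\\ \mathbf 1-\chi(\omega+\sigma),&k\in B(\omega).\end{cases}$$

Given $\omega\ne\omega'$, choose $k\in B(\omega')\setminus B(\omega)$ and a $\sigma\in\Sigma$ that differs from $\omega-\omega'$ in every entry. Then $B(\omega)$ and $B(\omega'+\sigma)$ are disjoint, so $\chi(\omega)\le\mathbf 1-\chi(\omega'+\sigma)$. These two vectors differ because $2s<d$. By Lemma 2.3, the model is well-posed.

*The functions.* Let $\operatorname{med}(y)$ be the $\lceil d/2\rceil$-th smallest entry of $y$, and let $\operatorname{avg}(y)$ be the mean of its entries. In the instance $F^0$, every nonlinearity equals

$$\operatorname{med}(y)+\operatorname{avg}(y)-1.$$

On $X$, its absolute value is $1-1/q>\varepsilon$. The only correct answer for $F^0$ is therefore "infeasible".

For each $\omega$, define an instance $F^\omega$ by

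$$F^\omega_{k,\sigma}(y)=\operatorname{avg}(y)-1+\begin{cases}\max\{\operatorname{med}(y),\ \min_{k'\in B(\omega)}y_{k'}-1/q\},&k\notin B(\omega),\\ \min\{\operatorname{med}(y),\ \max_{k'\in B(\omega+\sigma)}y_{k'}+1/q\},&k\in B(\omega).\end{cases}$$

The point corresponding to $\omega$ is feasible for $F^\omega$. All these functions have slopes in $[1/d,2]$.

*Indistinguishability.* An evaluation of the nonlinearity $(k,\sigma)$ at $y$ can distinguish $F^\omega$ from $F^0$ only if

$$B(\omega)\subseteq\{k':y_{k'}>\operatorname{med}(y)\}\quad\text{or}\quad B(\omega+\sigma)\subseteq\{k':y_{k'}<\operatorname{med}(y)\}.$$

Both sets on the right have at most $d/2$ elements. Consider such a set, with $r_g$ elements in $\{g\}\times\mathbb Z_q$. For uniform $\omega$, the corresponding inclusion has probability $\prod_g(r_g/q)\le2^{-s}$, by the inequality of arithmetic and geometric means. Each evaluation thus distinguishes the two instances with probability at most $2^{1-s}$.

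Suppose that the algorithm uses $Q$ evaluations in expectation on $F^0$. Run it with the same random bits on $F^\omega$ for uniform $\omega$. The two runs differ with probability at most $Q2^{1-s}$. Correctness requires this probability to be at least $1/3$. Hence $Q\ge2^s/6$. □

For $t\ge\log q$ and $h=0$, these instances have $\log S=\Theta(t)$. Theorems 3.11 and 4.1 then show that their evaluation complexity is

$$2^{\Theta(\sqrt{d\log S})}=S^{\Theta(q)},\qquad\text{where } d=\Theta(q^2\log S).$$

The parameter $q$ may tend to infinity arbitrarily slowly, which gives the following threshold.

**Corollary 4.2.** *Under Assumption 1, well-posed models with $d=O(\log S)$ can be solved with an expected number of $S^{O(1)}$ evaluations. For any function $\varphi$ that tends to infinity, this is false for the class of well-posed models with $d\le\varphi(S)\log S$.*

Next, we fix the model and let $\varepsilon\to0$. A *restriction* of a model is obtained by adding linear constraints. Restrictions do not increase the width.

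**Proposition 4.3.** *If $w(X)<\infty$, then, for all fixed $\kappa$ and $L$, every restriction can be solved with $O(\log(1/\varepsilon))$ evaluations in expectation. If $w(X)=\infty$, there are a restriction and constants $\kappa,L$ for which $\Omega(1/\varepsilon)$ evaluations are necessary.*

*Proof.* The first claim follows from Theorem 3.11(i).

Let $w(X)=\infty$. The integer variables take finitely many values. Hence there are compatible $x,x'\in X$ that agree on the integer variables and differ on some $c(i_0)$. These conditions are implied by finitely many rational equations and inequalities that the pair satisfies, so both points can be chosen rational. Restrict $X$ to the segment between them.

By compatibility, there are vectors $g_i\ge2\cdot\mathbf 1$ with $g_i^\top(x'-x)_{c(i)}=0$. The functions $F_i(y)=g_i^\top(y-x_{c(i)})$ vanish on the segment. Adding $2\varepsilon$ to $F_{i_0}$ leaves no $\varepsilon$-feasible point. Adding $\min\{2\varepsilon,\|y-y^*\|\}$ instead, with $y^*$ on the projection of the segment to $c(i_0)$, leaves a feasible point. All slopes lie between $1$ and $1+\max_i\|g_i\|$.

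There are $\Omega(1/\varepsilon)$ choices of $y^*$ whose open balls of radius $2\varepsilon$ are disjoint. An evaluation distinguishes at most one of the resulting instances from the infeasible one. We conclude as in the proof of Theorem 4.1. □

Every instance in this proof is monotone and has at most one feasible point. It is thus essential that uniqueness holds for all admissible nonlinearities, and not only for the given ones.

## 5. Case Study: Stationary Gas Transport

As in [21], consider a directed network with pressures $p_v$ at the nodes, flows $q_a$ on the arcs, and mass conservation with prescribed supplies and demands. Arcs are pipes or active elements, such as valves and compressors. The active elements and all side conditions may be described by arbitrary mixed-integer linear constraints. Every pipe $a=(u,v)\in A_{\rm pi}$ obeys an implicit law

$$F_a(p_v,-p_u,q_a)=0$$

that satisfies Assumption 1, so $d=3$. The law need not be expressible by a difference of node potentials. For pressures bounded away from zero, the Weymouth law satisfies Assumption 1 if the flow is bounded away from zero or a linear friction term is added. Without one of these provisions, its slope in $q_a$ vanishes at zero flow.

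The next statement is the classical uniqueness argument; cf. [19].

**Lemma 5.1.** *Let $C$ be a connected component of the graph formed by the pipes. Suppose that two compatible points satisfy mass conservation. If they agree on the flows of all active arcs incident to $C$ and on one pressure in $C$, they agree on all pressures and pipe flows in $C$.*

*Proof.* Let $\delta p$ and $\delta q$ be the differences, so that $\delta q$ is a circulation on the pipes of $C$. The set $V^+$ of nodes of $C$ with $\delta p_v>0$ is not all of $C$. Compatibility forces $\delta q_a>0$ on pipes leaving $V^+$ and $\delta q_a<0$ on pipes entering it. Since $C$ is connected, this contradicts conservation unless $V^+=\emptyset$. By symmetry, $\delta p=0$ on $C$. Compatibility then gives $\delta q=0$. □

Call these flows together with this pressure the *controls* of $C$. Lemma 5.1 has three consequences.

(a) A connected network of pipes with one prescribed pressure is square. Indeed, $\dim\mathcal L=(|V|-1)+(|A_{\rm pi}|-|V|+1)=|A_{\rm pi}|$, where $V$ is the set of nodes.

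(b) Suppose that the control vector of each component takes at most $K$ values on $X$. Then $w(X)\le K|A_{\rm pi}|$, even if the network has exponentially many configurations. Algorithm 1 optimizes over all of them with a number of MILPs and evaluations that is polynomial in $K$ and $S$.

(c) Suppose that all but $f$ of the controls are determined by the integer variables. For a fixed network and fixed slope bounds, Corollary 3.6 gives $O(\varepsilon^{-\min\{f,2\}}\log^3(1/\varepsilon))$ iterations, whatever the number of cycles. The bound of [21], which does not use monotonicity, is $O(\varepsilon^{-3})$.

## 6. Conclusion

For implicit monotone nonlinearities with known positive slope bounds, a uniqueness theorem for the model can replace analytical knowledge of the functions. It guarantees polynomially many evaluations and MILPs as long as each function has $O(\log S)$ arguments, and this range cannot be enlarged in general. For square models, no bound on the number of arguments is needed.

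These are statements about oracle complexity. They do not give polynomial-time algorithms, the constants have not been optimized, and no numerical experiments were carried out. Three questions remain open.

(1) Do polynomially many evaluations suffice for all well-posed models without integer variables, even if they are not square?

(2) Which bounds hold if monotonicity is replaced by general interval enclosures of the partial derivatives?

(3) Can the bounds for Algorithm 2 be attained deterministically with an MILP oracle?
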